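# A decidability threshold for context-specific independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Once the number of variables is fixed, reasoning about conditional independence of finite-valued random variables reduces to a finite table. We show that this fails for context-specific independence (CSI). We consider CSI statements about variables of which some have outcome spaces listed in the input, while the others have finite outcome spaces of unspecified size. The consistency problem asks whether some distribution, possibly with zeros, satisfies one list of statements and violates every member of another. We prove that it is decidable for three variables and undecidable for four. With five variables the implication problem is also undecidable, both over all distributions and over strictly positive ones, and it has no effective axiomatization. Each of these lower bounds uses just two variables of unspecified size. For the CSI-atoms of team semantics, in contrast, consistency is decidable with two such variables, and undecidable for five variables of which three have unspecified size.

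## 1. Introduction

Conditional independence (CI) is the standard language for qualitative assumptions about a multivariate distribution [1]. Many assumptions, however, hold only in part of the population. Consider a study with four variables: *Hospital*, *Protocol*, the *Condition* of a patient on admission, and the *Response* to treatment. In one hospital the protocol may be chosen independently of the condition. Under one protocol the response may be independent of the condition, while under another it is known not to be. The hospitals and protocols can be listed, but nobody knows how many conditions and responses ought to be distinguished. One would like to check that such a collection of assumptions is free of contradiction.

Assumptions of this kind are statements of context-specific independence (CSI), a notion due to Boutilier et al. [2]. They underlie labeled directed acyclic graphs (LDAGs) [3] and CStrees [4], and they can make causal effects identifiable [5]. Corander et al. [6] gave a calculus for them, which adds reasoning by cases to the semi-graphoid axioms, and showed that deciding the consequences of an LDAG is coNP-hard. They also introduced CSI-atoms, the counterpart of CSI in team semantics, and asked for subclasses with a decidable or axiomatizable implication problem.

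For CI the general implication problem is undecidable [7, 8]. The difficulty comes entirely from the growing number of variables, since for each fixed number a finite table answers all questions. For four variables with arbitrary finite outcome spaces, Matúš and Studený determined this table [9, 10]. It is natural to hope for a corresponding theory of CSI, consisting of an algorithm or a complete set of rules for each small number of variables.

In this article we show that there is no such theory, already for the four variables of the example above. We call a variable *closed* if its outcome space is listed in the input, and *open* if its outcome space is finite but unspecified. When both kinds are allowed, our results are as follows.

| Variables | Consistency, all distributions | Implication, all distributions | Both problems, positive distributions |
|---|---|---|---|
| at most 3 | decidable | decidable | decidable |
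| 4 | undecidable | not settled | not settled |
| at least 5 | undecidable | undecidable | undecidable |

The lower bounds use two open variables. What grows with the instance is the number of outcomes of the closed variables, and with it the number of contexts.

Section 2 defines the problems and treats three variables. In Section 3 we express Diophantine equations by constraints on two-dimensional probability tables. The main step defines the integers by isometries between subspaces of $\ell_1$. In Section 4 we place any number of such tables in the contexts of a single distribution on four or five variables. Section 5 compares these results with team semantics.

Among earlier results, the closest are those of Li [7, 11] and of Kühne and Yashfe [8]. In particular, [11] proves undecidability for CI when only some cardinalities are bounded. These reductions necessarily use unboundedly many variables (see Proposition 4). When all cardinalities are bounded, CI implication is decidable [12] and co-NEXPTIME-hard [13]. The case of four binary variables is studied in [14]. The relational counterpart of CI implication was shown undecidable by Herrmann [15], and the distinction between attributes with and without a prescribed finite domain is familiar from conditional database dependencies [16]. Our proofs borrow Blackwell's equivalence of experiments [17], the classical encoding of arithmetic by geometric constructions (see [18]), and the multiplexer of [2]. The completeness conjecture of [6] concerns a single LDAG with all outcome spaces fixed, and is not addressed here.

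## 2. Decision problems for context-specific independence

### 2.1. Consistency and implication

Let $X_1,\dots,X_n$ be random variables with finite outcome spaces $\mathcal X_1,\dots,\mathcal X_n$ and joint distribution $P$. We call $P$ *positive* if every joint outcome has nonzero probability. Juxtaposition of variables denotes union.

**Definition 1 (CSI statement).** Let $A,B,C,S$ be disjoint subsets of $\{1,\dots,n\}$, and let $e_C$ be an outcome of $X_C$. The distribution $P$ satisfies
$$X_A\perp X_B\mid X_C=e_C,\,X_S$$
if, for every $e_S$, the matrix $\big(P(e_A,e_B,e_C,e_S)\big)_{e_A,e_B}$ has rank at most one. The assignment $X_C=e_C$ is the *context*. A statement with $C=\emptyset$ is a CI statement.

This is equivalent to the definition in [6]. In particular, a statement is true when its context has probability zero.

**Definition 2 (Schema).** A *schema* assigns to each variable $X_i$ a finite set $N_i$ of *named outcomes*, and declares the variable *closed* or *open*. A distribution over the schema has $\mathcal X_i=N_i$ for each closed variable and an arbitrary finite $\mathcal X_i\supseteq N_i$ for each open variable. A statement over the schema uses only named outcomes in its context.

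**Definition 3 (Consistency and implication).** An instance of the *consistency problem* is a schema with two finite sets $\Sigma,\Gamma$ of statements over it. It is consistent if some distribution over the schema satisfies every member of $\Sigma$ and no member of $\Gamma$. The *implication problem* asks whether every distribution over the schema that satisfies $\Sigma$ satisfies a given statement $\varphi$. The *positive* versions of the problems admit only positive distributions.

Thus implication is inconsistency with $\Gamma=\{\varphi\}$. The members of a larger $\Gamma$ cannot in general be tested separately.

**Example 1.** Let $Z$ be closed and binary. It is well known that $X\perp Y$ and $X\perp Y\mid Z$ imply that $X\perp Z$ or $Y\perp Z$ holds (this follows from (4) below). Neither alternative is implied on its own.

**Proposition 4.** *The following hold over all distributions and over positive distributions.*

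1. *The set of consistent instances is recursively enumerable.*
2. *For each fixed $n$, consistency is decidable for instances with $n$ variables that contain only CI statements.*

PROOF. For fixed outcome spaces, consistency is an existential sentence about the real field, and is decidable by Tarski's theorem [19]. Trying all outcome spaces proves the first claim.

For fixed $n$ there are finitely many pairs $(\Sigma,\Gamma)$ of sets of CI statements. Splitting an outcome into two, by an independent fair coin, preserves positivity and the truth value of every CI statement. Hence, for each pair, the size vectors $(|\mathcal X_1|,\dots,|\mathcal X_n|)$ that admit a solution form an upward closed set. By Dickson's lemma this set has finitely many minimal elements. An instance is consistent exactly when one of them is at most $|N_i|$ in every closed coordinate $i$, so a finite table decides the problem. □

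### 2.2. Three variables

**Theorem 5.** *For schemas with at most three variables, consistency and implication are decidable, both over all distributions and over positive distributions.*

PROOF. By Tarski's theorem it suffices to compute a bound on the outcome spaces of a solution. We may assume that there are exactly three variables $X,Y,Z$. Let $\nu$ be the total number of named outcomes.

Call *elementary* the statements $X\perp Y$, $X\perp Y\mid Z$ and $X\perp Y\mid Z=z$ with $z$ named, together with their images under permutations of the variables. There are $\nu+6$ of them up to symmetry. They determine the truth of all other statements, since $X\perp YZ$ is the conjunction of $X\perp Y$ and $X\perp Z\mid Y$.

Let $P$ be a solution. For each false elementary statement choose a nonzero $2\times2$ minor witnessing its failure. Call an outcome *protected* if it is named or indexes one of these minors. Each variable has at most $k=3\nu+12$ protected outcomes. We use two operations on an open variable $Z$.

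*Merging* identifies all unprotected outcomes of $Z$. It preserves positivity, the chosen minors, and every true elementary statement except possibly $X\perp Y\mid Z$.

*Thinning* depends on a set $B$ of pairs $(x,y)$ that contains all pairs of protected outcomes. By Carathéodory's theorem for cones, there are weights $w(z)\ge0$, equal to $1$ on protected outcomes and nonzero on at most $|B|+1$ others, such that $w(z)P(x,y,z)$ has total mass one and the same $(X,Y)$-marginal as $P$ on $B$. We pass to this distribution and delete the outcomes of weight zero. Positivity and the chosen minors are preserved. Scaling the rows or columns of a matrix does not raise its rank, so every true elementary statement is preserved, except possibly $X\perp Y$. If $B$ contains all pairs, that statement is preserved too.

Call $Z$ *tight* if both $X\perp Y$ and $X\perp Y\mid Z$ hold. If $Z$ is not tight, then merging, or thinning with the smallest $B$, preserves all truth values and leaves at most $\ell=k+k^2+1$ outcomes. If $Z$ and another variable, say $Y$, are both tight, then $X\perp YZ$ holds. This statement survives merging and implies $X\perp Y\mid Z$, so merging again preserves all truth values.

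Treating the variables in turn, we reduce all but at most one of them to at most $\ell$ outcomes. Thinning the last one, with $B$ the set of all pairs, leaves it at most $k+\ell^2+1$ outcomes. □

Thinning is the usual cardinality reduction of information theory. With $B$ the set of all joint outcomes of the closed variables, it also gives decidability for any schema with only one open variable. Our lower bounds therefore use as few open variables as possible.

## 3. Arithmetic with probability tables

In this section we reduce Hilbert's tenth problem, in two steps, to a problem about families of two-dimensional tables. Distributions on a finite set are regarded as real vectors, and $\|f\|=\sum_\omega|f(\omega)|$.

### 3.1. Equivalent triples of distributions

For a triple $\boldsymbol\alpha=(\alpha_1,\alpha_2,\alpha_3)$ of distributions on the same set, write $\boldsymbol\alpha(u)=(\alpha_1(u),\alpha_2(u),\alpha_3(u))$. A *ray* is a set $\{tx:t>0\}$ with $0\ne x\in\mathbb R^3$.

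**Definition 6 (Equivalence).** Triples $\boldsymbol\alpha$ on $\mathcal U$ and $\boldsymbol\beta$ on $\mathcal V$ are *equivalent*, written $\boldsymbol\alpha\approx\boldsymbol\beta$, if for every ray $\rho$
$$\sum_{u:\,\boldsymbol\alpha(u)\in\rho}\boldsymbol\alpha(u)=\sum_{v:\,\boldsymbol\beta(v)\in\rho}\boldsymbol\beta(v).$$

This is the equivalence of experiments of [17]. The function $x\mapsto|c\cdot x|$ is additive on each ray, so equivalence implies
$$\|c_1\alpha_1+c_2\alpha_2+c_3\alpha_3\|=\|c_1\beta_1+c_2\beta_2+c_3\beta_3\|\quad\text{for all }c\in\mathbb R^3.\tag{1}$$

**Lemma 7.** *Suppose that real functions $k,k'$ on $\mathcal U\times\mathcal V$ satisfy*
$$\sum_vk(u,v)=1,\qquad\sum_uk'(u,v)=1,\qquad\alpha_i(u)k(u,v)=\beta_i(v)k'(u,v)$$
*for all $u,v,i$. Then $\boldsymbol\alpha\approx\boldsymbol\beta$. Conversely, equivalent triples of positive distributions admit such functions with nonnegative values.*

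PROOF. Put $S(u,v)=\boldsymbol\alpha(u)k(u,v)=\boldsymbol\beta(v)k'(u,v)$. If $S(u,v)\neq0$, then the nonnegative vectors $\boldsymbol\alpha(u)$ and $\boldsymbol\beta(v)$ lie on the same ray. Both sums in Definition 6 therefore equal the sum of $S(u,v)$ over the pairs with $\boldsymbol\alpha(u),\boldsymbol\beta(v)\in\rho$.

Conversely, let $m_\rho$ be the first coordinate of the common sum for $\rho$. Put $k(u,v)=\beta_1(v)/m_\rho$ and $k'(u,v)=\alpha_1(u)/m_\rho$ if $\boldsymbol\alpha(u)$ and $\boldsymbol\beta(v)$ lie on a common ray $\rho$. Put both equal to zero otherwise. □

The first half of the lemma allows negative values. This will be essential for positive distributions.

### 3.2. Mixture systems

**Definition 8 (Mixture system).** A *mixture system* has finitely many unknown distributions, two of which are distinguished as $o$ and $o'$, and a nonempty finite set of unknown *weights*. It has finitely many constraints of the forms
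$$\alpha=(1-p)\alpha'+p\alpha''\qquad\text{and}\qquad\boldsymbol\alpha\approx\boldsymbol\alpha',$$
where $p$ is a weight. A *solution* consists of distributions on a common finite set and weights in $(0,1)$ that satisfy the constraints and $o\ne o'$. It is *positive* if all its distributions are positive.

A *Diophantine system* is a finite set of equations of the forms $z=1$, $z+z'=z''$ and $zz'=z''$, to be solved in positive integers. Solvability is undecidable by Matiyasevich's theorem [20]. Indeed, a polynomial equation over the positive integers takes this form once we move negative terms to the other side, add $1$ to both sides, and name all subterms.

**Theorem 9.** *From a Diophantine system $\mathcal D$ one can compute a mixture system $\mathcal S$ with the following properties. If $\mathcal S$ has a solution, then so does $\mathcal D$. If $\mathcal D$ has a solution, then $\mathcal S$ has a positive solution.*

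PROOF. *Linear algebra.* For a weight $h$, require that $(1-h)o+ho'$ and $(1-h)o'+ho$ equal the same unknown. Since $o\ne o'$, this forces $h=1/2$. An equation $\alpha+\alpha'=\alpha''+\alpha'''$ can then be expressed by naming the common midpoint.

Call $\alpha-o$ a *vector* when $\alpha$ is an unknown distribution, and call $t=p/(1-p)$ a *scalar* when $p$ is a weight. Scalars range over all positive reals. The equations $g=f+f'$ and $g=-tf$ are expressed by
$$(o+g)+o=(o+f)+(o+f')\qquad\text{and}\qquad o=(1-p)(o+g)+p(o+f).$$
With fresh unknowns we can thus form sums, differences and scalar multiples of vectors, and equate them. Put $e=o'-o$, so that $e\ne0$.

Write $(f,g)\sim(f',g')$ for the constraint
$$(\gamma,\gamma+f,\gamma+g)\approx(\gamma',\gamma'+f',\gamma'+g'),$$
where $\gamma,\gamma'$ are fresh unknown distributions. By (1) it implies $\|g-sf\|=\|g'-sf'\|$ for all real $s$. We abbreviate $(f,f)\sim(f',f')$ by $f\sim f'$, which implies $\|f\|=\|f'\|$.

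*The system.* Regard each unknown of $\mathcal D$ as a scalar. Translate the equations of $\mathcal D$ into $ze=e$, $ze+z'e=z''e$ and $z(z'e)=z''e$. For each unknown $z$ take fresh vectors $w,y$ and fresh scalars $a,b$, and require
$$\begin{aligned}w&\sim ae,&w+e&\sim ae+e,&w-e&\sim ae+e,\\y&\sim be,&y+e&\sim be+e,&y-e&\sim be+e,\end{aligned}\tag{2}$$
$$(w+e,\;y+w+e)\sim(w+e,\;y+ze+e).\tag{3}$$

*From $\mathcal S$ to $\mathcal D$.* In a solution the scalars satisfy the equations of $\mathcal D$, because $e\neq0$. We must show that each $z$ is an integer.

By (2), $\|w+e\|=\|w-e\|=\|w\|+\|e\|$. Equality in both triangle inequalities means that $w$ and $e$ have disjoint supports. The same holds for $y$ and $e$. Put $\psi(s)=\|y-sw\|/\|e\|$. By disjointness, (3) gives
$$\psi(s-1)+|s-1|=\psi(s)+|s-z-1|\qquad\text{for all real }s.$$
The function $\psi$ is piecewise linear with finitely many break points. Let $m(s)$ be half the jump of its slope at $s$. Comparing jumps yields
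$$m(s-1)+[s=1]=m(s)+[s=z+1],$$
where brackets denote indicators. Sum this over all integers $s$. The finitely many nonzero terms involving $m$ cancel, and we obtain $1=[z+1\in\mathbb Z]$.

*From $\mathcal D$ to $\mathcal S$.* Let $K$ be the largest value in a solution of $\mathcal D$, and let
$$\Omega=\big(\{0,\dots,K\}\times\{1,-1\}\big)\cup\{*\}.$$
A sequence $(f_0,\dots,f_K)$ will stand for the vector with value $\varepsilon\sigma f_j$ at $(j,\sigma)$ and value $0$ at $*$. Its entries sum to zero. Let $o$ be uniform and $e=(1,0,\dots,0)$. For an unknown with value $z$ take
$$w=(0,\underbrace{1,\dots,1}_{z},0,\dots,0),\qquad y=(0,1,2,\dots,z,0,\dots,0),$$
with $a=z$ and $b=z(z+1)/2$. Choose $\varepsilon>0$ so small that $o+f$ is positive and $\|f\|<1/2$ for each of the finitely many linear expressions $f$ formed above.

In positions $0,\dots,z$, the left pair of (3) has the entries $(1,1),(1,2),\dots,(1,z+1)$, and the right pair has $(1,z+1),(1,1),\dots,(1,z)$. Both vanish elsewhere. They differ by a permutation of $\Omega$, so (3) holds with $\gamma=\gamma'=o$.

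In each constraint $f\sim f'$ of (2), the two vectors have the same norm. Let $\gamma$ equal $2|f|$ on the support of $f$, and spread the remaining mass uniformly over the other points, which include $*$. The triple $(\gamma,\gamma+f,\gamma+f)$ is positive. It meets three rays, with sums
$$\tfrac12\|f\|\,(2,3,3),\qquad\tfrac12\|f\|\,(2,1,1),\qquad(1-2\|f\|)\,(1,1,1).$$
These depend only on $\|f\|$, so the constraint holds when $\gamma'$ is defined in the same way from $f'$. The remaining unknowns are midpoints of positive distributions. □

### 3.3. Table systems

A *table* is a distribution $M$ on a product $\mathcal U\times\mathcal V$ of finite sets. Its marginals are denoted by $M_U$ and $M_V$. Put $C(M)=M-M_U\otimes M_V$, and call $M$ a *product* if $C(M)=0$. The matrix $C(M)$ has zero row and column sums. Expanding the definition gives
$$\begin{aligned}C(\lambda M+(1-\lambda)M')={}&\lambda C(M)+(1-\lambda)C(M')\\&+\lambda(1-\lambda)(M_U-M'_U)\otimes(M_V-M'_V).\end{aligned}\tag{4}$$

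**Definition 10 (Table system).** A *table system* has finitely many unknown tables, one of which is distinguished as $D$, and finitely many unknown weights. Each constraint involves two distinct unknown tables $M,M'$ and has one of the following forms:

- (T1) $M_U=M'_U$;
- (T2) $M_V=M'_V$;
- (T3) $M(u,v)M'_U(u)=M'(u,v)M_U(u)$ for all $u,v$;
- (T4) $M(u,v)M'_V(v)=M'(u,v)M_V(v)$ for all $u,v$;
- (T5) $\lambda M+(1-\lambda)M'$ is a product, where $\lambda$ is a weight.

Every unknown occurs in some constraint. Two constraints may share a weight only if they have the same first table $M$. The system is *simple* if no weight is shared. A *solution* consists of tables on a common set $\mathcal U\times\mathcal V$ and weights in $(0,1)$ that satisfy the constraints and $C(D)\neq0$.

Tables satisfy (T3) pairwise exactly when they can all be written as $M_U(u)k(u,v)$ with one stochastic kernel $k$ from $\mathcal U$ to $\mathcal V$. In the same way, (T4) expresses a common kernel from $\mathcal V$ to $\mathcal U$.

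**Theorem 11.** *From a mixture system $\mathcal S$ one can compute a simple table system $\mathcal T$ and a table system $\mathcal T^+$ such that:*

1. *if $\mathcal T$ or $\mathcal T^+$ has a solution, then $\mathcal S$ has a solution;*
2. *if $\mathcal S$ has a positive solution, then $\mathcal T$ has a solution in which all marginals are positive and no table is a product, and $\mathcal T^+$ has a solution in which all tables are positive.*

PROOF. A *table of type $(\alpha,\beta)$* is a fresh unknown table whose two marginals carry the labels $\alpha$ and $\beta$. Marginals with the same label are equated by (T1) or (T2). The unknown distributions of $\mathcal S$ serve as $U$-labels. Weights in (T5) are fresh unless stated otherwise. We describe the systems in five steps, proving the first claim as we go.

*Step 1: links.* To *link* $M$ and $M'$, take a fresh table $N$ with $N_U=M_U$ and $N_V=M'_V$. Impose (T5) on $(N,M)$ with weight $\lambda$ and on $(N,M')$ with weight $\lambda'$. The last term of (4) vanishes in both cases, so
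$$C(M)=-\frac{\lambda}{1-\lambda}C(N),\qquad C(M')=-\frac{\lambda'}{1-\lambda'}C(N).$$
Thus $C(M')$ is a positive multiple of $C(M)$. An *exact link* uses the same weight twice and gives $C(M)=C(M')$.

*Step 2: weights.* Take $V$-labels $\theta_0,\theta_1$, and a $V$-label $\theta_p$ for each weight $p$ of $\mathcal S$. Let $D$ have type $(o,\theta_0)$. For each $p$ take four tables of types
$$(o,\theta_0),\qquad(o',\theta_p),\qquad(o,\theta_p),\qquad(o',\theta_1).$$
Link each of them to $D$, and impose (T5) on the first two and on the last two. By (4), both
$$(o-o')\otimes(\theta_p-\theta_0)\qquad\text{and}\qquad(o-o')\otimes(\theta_1-\theta_p)$$
are positive multiples of $C(D)\ne0$. Hence $o\ne o'$, and $\theta_p=(1-p)\theta_0+p\theta_1$ for a unique number $p\in(0,1)$. We take this number as the value of the weight.

*Step 3: mixtures.* For a constraint $\alpha=(1-p)\alpha'+p\alpha''$, take tables of types $(\alpha',\theta_0)$, $(\alpha'',\theta_1)$ and $(\alpha,\theta_p)$, related pairwise by (T4). Their common kernel maps $\theta_0,\theta_1,\theta_p$ linearly to $\alpha',\alpha'',\alpha$, so the constraint holds.

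*Step 4: equivalences in $\mathcal T$.* For a constraint $\boldsymbol\alpha\approx\boldsymbol\alpha'$, take a fresh triple $\boldsymbol\beta$ of $V$-labels. We enforce $\boldsymbol\alpha\approx\boldsymbol\beta$, and likewise $\boldsymbol\alpha'\approx\boldsymbol\beta$. To do so, take three tables of types $(\alpha_i,\beta_i)$, related pairwise by both (T3) and (T4). Lemma 7 applies to their two common kernels. The system $\mathcal T$ consists of Steps 2–4 and is simple.

*Step 5: equivalences in $\mathcal T^+$.* The tables of Step 4 generally need zeros, so in $\mathcal T^+$ we enforce $\boldsymbol\alpha\approx\boldsymbol\beta$ differently. Fix a weight $p$ of $\mathcal S$. For $i=1,2,3$ take fresh labels with
$$\hat\alpha_i=(1-p)\alpha_1+p\alpha_i,\qquad\hat\beta_i=(1-p)\beta_1+p\beta_i.\tag{5}$$
The first equation is enforced by Step 3. For the second, use Step 3 to obtain fresh $U$-labels with $\eta=(1-p)\eta_0+p\eta_1$. Then take tables of types $(\eta_0,\beta_1)$, $(\eta_1,\beta_i)$ and $(\eta,\hat\beta_i)$, related pairwise by (T3).

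Now take three tables $A_i$ of types $(\alpha_i,\hat\beta_i)$, related pairwise by (T3), and three tables $B_i$ of types $(\hat\alpha_i,\beta_i)$, related pairwise by (T4). Join $A_i$ and $B_i$ by an exact link. If $q$ and $q'$ are the two common kernels, then $C(A_i)=C(B_i)$ reads
$$\alpha_i(u)\big(q(u,v)-\hat\beta_i(v)\big)=\beta_i(v)\big(q'(u,v)-\hat\alpha_i(u)\big).\tag{6}$$
When (5) is substituted, the terms $p\alpha_i(u)\beta_i(v)$ cancel. Hence the functions
$$k(u,v)=\frac{q(u,v)-(1-p)\beta_1(v)}{p},\qquad k'(u,v)=\frac{q'(u,v)-(1-p)\alpha_1(u)}{p}\tag{7}$$
satisfy the hypothesis of Lemma 7. This completes the construction and the proof of the first claim.

For the second claim, take a positive solution of $\mathcal S$ on $\Omega$, and put $\mathcal U=\mathcal V=\Omega$. We choose the tables in reverse order.

For each constraint $\boldsymbol\alpha\approx\boldsymbol\alpha'$ put $\boldsymbol\beta=\boldsymbol\alpha$. Lemma 7 gives nonnegative $k,k'$ for each of the two required equivalences. In Step 4 use the tables $\alpha_i(u)k(u,v)$. In Step 5 define $q,q'$ by (7). These kernels are positive, they give tables of the required types, and they satisfy (6).

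Next we treat the mixtures. Since $o\ne o'$, there is a nonempty proper subset $T$ of $\Omega$. Let $\theta_0,\theta_1$ be positive distributions with $\theta_0(T)=\theta_1(\Omega\setminus T)=1-\delta$. Given positive $\alpha',\alpha''$, consider the kernel that sends the points of $T$ and of $\Omega\setminus T$, respectively, to
$$\frac{(1-\delta)\alpha'-\delta\alpha''}{1-2\delta}\qquad\text{and}\qquad\frac{(1-\delta)\alpha''-\delta\alpha'}{1-2\delta}.$$
For small $\delta>0$ it is positive, and it maps $\theta_0,\theta_1$ to $\alpha',\alpha''$. We first use this construction, with the two sides exchanged, to choose the labels $\eta_0,\eta_1$ of Step 5 and their tables. We then choose $\theta_0,\theta_1$ with one $\delta$ small enough for all uses of Step 3, and put $\theta_p=(1-p)\theta_0+p\theta_1$.

In Step 2, let $D$ and each of the four tables be the product of its marginals plus $\varepsilon(o-o')\otimes(\theta_1-\theta_0)$. By (4), the two constraints (T5) become $\lambda(1-\lambda)p=\varepsilon$ and $\lambda'(1-\lambda')(1-p)=\varepsilon$. For small $\varepsilon>0$ these equations are solvable in $(0,1)$, and the tables are positive.

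For every link, $C(M')$ is now a positive multiple of $C(M)$, with equality if the link is exact. Take $N=M_U\otimes M'_V-\varepsilon'C(M)$ with small $\varepsilon'>0$, and choose the weights according to Step 1. This gives the required solution of $\mathcal T^+$, and a solution of $\mathcal T$ with positive marginals.

It remains to remove products from the solution of $\mathcal T$. The tables of Step 2, including those of its links, are not products and occur in no constraint (T3) or (T4). The other tables occur in no constraint (T5). Replace both outcome spaces by $\Omega\times\{1,-1\}$. At the point $((u,\sigma),(v,\tau))$, give a table of Step 2 the value $M(u,v)/4$, and any other table the value $M(u,v)(2+\sigma\tau)/8$. All constraints are preserved, and no table is a product. □

## 4. Undecidability with four and five variables

The constraints of a table system are independence statements in disguise. Suppose that a variable $Z$ takes exactly two values, with probabilities $\lambda$ and $1-\lambda$, and that the corresponding conditional distributions of $(U,V)$ are $M$ and $M'$. By Definition 1, the constraints (T1)–(T5) are equivalent, in order, to
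$$U\perp Z,\qquad V\perp Z,\qquad V\perp Z\mid U,\qquad U\perp Z\mid V,\qquad U\perp V.\tag{8}$$
For a constraint $c$, we write $\sigma_c(Z\mid e)$ for its statement in (8) with the context $e$ added.

Throughout this section, $U$ and $V$ are open and have no named outcomes. All other variables are closed. A joint outcome of the closed variables is a *cell*. It is *present* if it has nonzero probability, and its table is then the conditional distribution of $(U,V)$. The systems $\mathcal T$ and $\mathcal T^+$ are obtained from a Diophantine system $\mathcal D$ by Theorems 9 and 11.

### 4.1. The consistency problem

**Theorem 12.** *Over all distributions, consistency of CSI statements is undecidable for schemas with two closed and two open variables.*

PROOF. Let the outcomes of $I$ be the unknown tables of $\mathcal T$, and let the outcomes of $J$ be its constraints. Let $E$ be the set of pairs $(M,c)$ such that $M$ occurs in $c$. The set $\Sigma$ consists of
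$$UV\perp J\mid I,\qquad\sigma_c(I\mid J=c)\ \text{ for all }c,\qquad U\perp V\mid I=i,J=j\ \text{ for }(i,j)\notin E.$$
The set $\Gamma$ consists of the statements $U\perp V\mid I=i,J=j$ for $(i,j)\in E$.

Suppose that $P$ satisfies $\Sigma$ and no member of $\Gamma$. Then every cell in $E$ is present, and its table is not a product. By the first statement, all present cells with $I=M$ have the same table, which we assign to $M$. This table is not a product, so no cell outside $E$ is present. In the context $J=c$, the variable $I$ therefore takes exactly the two values occurring in $c$, and (8) shows that $c$ holds. The weights are given by the conditional probabilities of $I$. They cannot conflict, because $\mathcal T$ is simple. Hence $\mathcal T$ has a solution, and so does $\mathcal D$.

Conversely, if $\mathcal D$ is solvable, take a solution of $\mathcal T$ in which no table is a product. Let $J$ be uniform. Given $J=c$, let $I$ choose between the two tables of $c$, with the weight of $c$ if it has one and uniformly otherwise. Draw $(U,V)$ from the table chosen by $I$. This distribution satisfies $\Sigma$ and no member of $\Gamma$. □

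A schema admits only finitely many statements. The problem therefore remains undecidable when $\Sigma\cup\Gamma$ must contain all of them, since one could otherwise try every completion of an instance. This is the representability problem that [9, 10] solve for CI on four open variables.

### 4.2. The implication problem

The preceding proof uses many dependencies to control which cells are present. With a fifth variable, a single dependence can do this work.

**Theorem 13.** *Over all distributions, implication of CSI statements is undecidable for schemas with three closed and two open variables.*

PROOF. Start with $I,J,E$ as above. List $E$ as $(i_1,j_1),\dots,(i_m,j_m)$, and put $i_0=D$. Add a new outcome $*$ to $I$ and new outcomes $h_0,\dots,h_m$ to $J$. The fifth variable $Y$ has outcomes $0,\dots,m$.

A *line* is the set of cells obtained by fixing two of $I,J,Y$. We use the following lines, each of which contains exactly two *marked* cells.

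| Line | Cell marked $+$ | Cell marked $-$ | Range |
|---|---|---|---|
| $(\cdot,h_t,t)$ | $(i_t,h_t,t)$ | $(*,h_t,t)$ | $0\le t\le m$ |
| $(i_t,\cdot,t)$ | $(i_t,h_t,t)$ | $(i_t,j_t,t)$ | $1\le t\le m$ |
| $(*,\cdot,t-1)$ | $(*,h_t,t-1)$ | $(*,h_{t-1},t-1)$ | $1\le t\le m$ |
| $(*,h_t,\cdot)$ | $(*,h_t,t-1)$ | $(*,h_t,t)$ | $1\le t\le m$ |

These lines connect every marked cell to $(D,h_0,0)$. Let $\varphi$ be $U\perp V\mid I=D,J=h_0,Y=0$, and let $\Sigma$ consist of the following statements.

1. $Y\perp IJ$.
2. For each listed line, with context $e$ and free variable $Z$: the statements $U\perp Z\mid e$ and $U\perp V\mid e$, and the statement $U\perp V$ in the context of each unmarked cell of the line.
3. For $1\le t\le m$: the statement $UV\perp I\mid J=j_t,Y=t$, and $U\perp V\mid I=i,J=j_t,Y=t$ whenever $(i,j_t)\notin E$.
4. For each unknown table $M$ and each constraint $c$: the statements $UV\perp J\mid I=M,Y=0$ and $\sigma_c(I\mid J=c,Y=0)$.

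The *charge* of a cell with probability $\pi>0$ and table $M$ is the matrix $\pi C(M)$. An absent cell has charge zero. On tables with a common $U$-marginal, the map $C$ is affine. The statements in item 2 therefore imply that the two marked cells of each listed line have opposite charges.

Suppose that $P$ satisfies $\Sigma$ but not $\varphi$. Then $(D,h_0,0)$ has nonzero charge, and hence so does every marked cell. In particular, each $(i_t,j_t,t)$ is present and its table is not a product. By item 3, the cell $(i,j_t,t)$ is absent whenever $(i,j_t)\notin E$. All values of $Y$ occur, so item 1 shows that, for a constraint $c$, the cell $(i,c,0)$ is present exactly when $(i,c)\in E$.

As in Theorem 12, item 4 now gives tables and weights that satisfy all constraints. The table assigned to $D$ is that of $(D,h_0,0)$, which is not a product. Thus $\mathcal T$ has a solution.

Conversely, take a solution of $\mathcal T$ with positive marginals. Let $(I,J)$ have support $E\cup\{(i_t,h_t),(*,h_t):0\le t\le m\}$, with the conditional distributions of $I$ given $J=c$ chosen as in Theorem 12. Let $Y$ be uniform and independent of $(I,J)$. Write $\pi_0$ for the probability of $(D,h_0,0)$. Assign tables to the present cells as follows.

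- A cell $(M,j,0)$ with $M\ne*$ gets the table $M$.
- Any other marked cell, of probability $\pi$, gets $D_U\otimes D_V\pm(\pi_0/\pi)C(D)$, according to its mark.
- For $t\ge1$, the one present cell $(i,j_t,t)$ with $i\ne i_t$ gets the table of $(i_t,j_t,t)$.
- All remaining cells get $D_U\otimes D_V$.

If $\pi_0$ is chosen small relative to the probabilities of the other marked cells, these matrices are nonnegative. Apart from $(D,h_0,0)$, no cell covered by the first or third rule lies on a listed line. Hence the present cells of each listed line have $U$-marginal $D_U$, its unmarked cells have charge zero, and its marked cells have opposite charges. This gives item 2. The other items hold by construction, and $\varphi$ fails.

Thus $\Sigma$ implies $\varphi$ exactly when $\mathcal D$ has no solution. □

### 4.3. Positive distributions

In a positive distribution every cell is present. We now use the fifth variable as a switch between two tables.

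**Theorem 14.** *Over positive distributions, implication of CSI statements is undecidable for schemas with three closed and two open variables.*

PROOF. Constraints (T1) and (T3) together express equality of two tables. By giving each weight of $\mathcal T^+$ its own copy of its first table, we may assume that each unknown table is the first table for at most one weight.

Let both $I$ and $J$ range over the unknown tables, and let $L$ have outcomes $0,1$. The set $\Sigma$ contains
$$UV\perp J\mid L=0,I,\qquad UV\perp I\mid L=1,J,\qquad L\perp J\mid I.$$
It also contains $UV\perp L\mid I=M,J=M$ for every $M$, and $\sigma_c(L\mid I=M,J=M')$ for every constraint $c$ on a pair $(M,M')$. Let $\varphi$ be $U\perp V\mid I=D,L=0$.

Let $P$ be positive and satisfy $\Sigma$. The table of the cell $(M,M',0)$ depends only on $M$, and that of $(M,M',1)$ only on $M'$. The statements in the contexts $I=M,J=M$ show that these two assignments of tables to unknowns agree. Moreover, $P(L=0\mid I=M,J=M')$ depends only on $M$. We take it as the value of the weight belonging to $M$, if there is one. By (8) all constraints hold, and if $\varphi$ fails, then $C(D)\ne0$.

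Conversely, take a solution of $\mathcal T^+$ with positive tables. Let $(I,J)$ be uniform. Given $(I,J)$, let $L=0$ with probability equal to the weight belonging to $I$, or $1/2$ if there is none. Draw $(U,V)$ from the table $I$ if $L=0$, and from the table $J$ otherwise. This distribution is positive and satisfies $\Sigma$ but not $\varphi$.

Hence the implication holds exactly when $\mathcal D$ has no solution. □

Adding unused variables extends Theorems 12–14 to every larger number of variables.

**Corollary 15.** *For schemas with three closed and two open variables, the valid CSI implications are not recursively enumerable, either over all distributions or over positive distributions. Hence no proof system with finite, mechanically checkable derivations is sound and complete for them.*

PROOF. The invalid implications are recursively enumerable by Proposition 4. If the valid ones were too, the problem would be decidable. □

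This applies in particular to every effective extension of the semi-graphoid axioms and reasoning by cases over closed variables, even one that introduces auxiliary variables.

## 5. Comparison with team semantics

A *team* over a schema is a set of joint outcomes, with outcome spaces as in Definition 2. Following [6], we read $X_A\perp X_B\mid X_C=e_C,X_S$ as a CSI-atom. A team satisfies it if, whenever $(e_A,e_C,e_S)$ and $(e_B,e_C,e_S)$ both extend to members of the team, so does $(e_A,e_B,e_C,e_S)$. Consistency is defined as before. The first result shows that Theorem 12 depends on the numerical probabilities.

**Proposition 16.** *For schemas with at most two open variables and any number of closed variables, consistency of CSI-atoms is decidable.*

PROOF. We may assume that there are exactly two open variables. Describe a team by one binary relation for each cell, and the named outcomes of each open variable by disjoint singleton predicates. In the definition of an atom, quantifiers over closed variables become finite conjunctions and disjunctions. Since $A,B,C,S$ are disjoint, one first-order variable suffices for each open variable. An instance thus becomes a sentence of two-variable logic with equality. This logic is decidable and has the finite model property [21]. □

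With three open variables, the usual three-variable definition of relational composition becomes available. As in [15], this leads to a word problem.

**Theorem 17.** *For schemas with two closed and three open variables, consistency of CSI-atoms is undecidable.*

PROOF. By Slobodskoi's theorem [22], it is undecidable whether a finite set of equations $ab=c$ between letters has a solution in a finite group in which two given distinct letters $a_1,a_2$ take different values. Add letters and equations for an identity and for inverses, so that every solution in a semigroup generates a group.

Take a new letter $\iota$. Replace each equation $ab=c$ by $ab\iota\iota=c$, and add $a\iota\iota\iota=a$ and $\iota a\iota\iota=a$ for every old letter $a$. In a semigroup the new equations give $\iota a=\iota a\iota^3=a\iota$. Hence $a\mapsto a\iota^2$ solves the old equations, and $a_1\iota^2=a_2\iota^2$ implies $a_1=a_2$.

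Let the open variables be $U_0,U_1,U_2$, with indices modulo $3$. For each letter $a$, including $\iota$, and each $r$, take an unknown relation $a^{(r)}$ from outcomes of $U_r$ to outcomes of $U_{r+1}$. Replace each equation $abcd=f$ by the composition equations
$$a^{(r)}b^{(r+1)}=\pi,\qquad c^{(r+2)}d^{(r)}=\pi',\qquad\pi\pi'=f^{(r)}\qquad(r=0,1,2),$$
with fresh $\pi,\pi'$ each time. In any solution, the relations $a^{(0)}\cup a^{(1)}\cup a^{(2)}$ on the disjoint union of the three outcome spaces solve the word equations in a finite semigroup.

For each composition equation take an unknown ternary relation whose three binary projections are the relations in that equation. Require its two outer variables to be independent given the middle one. This forces the composition equation.

Let $I$ range over these ternary relations. Let $J$ range over the requirements that two of them share a projection, and over one further value $j_0$. To $j_0$ attach two distinct ternary relations with projections $a_1^{(0)}$ and $a_2^{(0)}$, respectively. Let $E$ be the resulting incidence relation. The set $\Sigma$ consists of:

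1. $U_0U_1U_2\perp J\mid I$;
2. the independence required of each ternary relation $i$, in the context $I=i$;
3. $U_rU_{r+1}\perp I\mid J=j$, for each requirement $j$ on the projection to $U_rU_{r+1}$;
4. $U_0\perp U_1\mid I=i,J=j$ for $(i,j)\notin E$.

The set $\Gamma$ consists of $U_0U_1\perp I\mid J=j_0$ and the atoms $U_0\perp U_1\mid I=i,J=j$ for $(i,j)\in E$.

As in Theorem 12, the nonempty cells of a solution are exactly those in $E$, and all nonempty cells with the same value of $I$ carry the same relation. The composition equations then hold with $a_1^{(0)}\ne a_2^{(0)}$, which gives the required finite group.

Conversely, given such a group $G$, let all three outcome spaces be $G$. Let $a^{(r)}$ be the graph of right multiplication by $a$, with $\iota$ the identity, and let each ternary relation be the join of its two factors. All binary projections are graphs of bijections. Since $|G|\ge2$, none of them is a Cartesian product. Placing the relation $i$ in each cell $(i,j)\in E$ gives a team that satisfies $\Sigma$ and no member of $\Gamma$. □

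## 6. Conclusion

Bounding the number of variables makes reasoning about conditional independence a finite matter. For context-specific independence it does not, as soon as two outcome spaces are left unspecified. Over all distributions, consistency is decidable for three variables and undecidable for four. With five variables, implication is undecidable and has no effective axiomatization, with or without positivity. Complete calculi for CSI on five or more variables must therefore restrict the form of the premises, as LDAGs do, or the outcome spaces.

Two questions about four variables are left open. We do not know whether implication with a single conclusion is decidable, nor whether either problem is decidable for positive distributions. For teams, the threshold in the number of open variables lies between two and three, but the least total number of variables that gives undecidability remains to be determined.
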